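# Three Bi-Lipschitz Classes of Spherical Tree-Sliced Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spherical Tree-Sliced Wasserstein (STSW) distance compares measures on $\mathbb S^d$ by projecting them onto random trees with $k$ edges, dividing mass among the edges by a softmax with parameter $\zeta$. One edge already gives a metric, so it is natural to ask what the other edges add. We answer this question up to bi-Lipschitz equivalence for every $d\ge2$. The family contains exactly three inequivalent distances, given by one edge, two edges, and three or more edges. The value of $\zeta\neq0$ plays no role. The three classes are nevertheless within a single logarithm of one another, with a constant independent of $k$, so no difference of Hölder exponents separates them. We separate them by a localization theorem, proved with Besicovitch sets: an inequality between two STSW distances forces the corresponding inequality on a single parallel of the sphere.

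## 1 Introduction

Measures on a hypersphere describe directional data, geophysical fields and normalized learned features. Optimal Transport (OT) compares such measures geometrically but is expensive. It is therefore often replaced by an average of OT problems on lines (Rabin et al., 2011), circles (Bonet et al., 2023) or trees (Le et al., 2019).

The STSW distance of Tran et al. (2025a) uses a star of $k$ meridians with a random root. A point is sent to the same height on every edge, and only its shares of mass differ. For a fixed root, these shares record information that the height forgets. After averaging over roots, however, the heights alone determine the measure, and it is unclear whether any gain survives. We ask: **for which parameters is $\mathrm{STSW}_{k,\zeta}\le C\,\mathrm{STSW}_{k',\zeta'}$?**

**Related work.** Tran et al. (2024; 2025a; 2025b) prove that their tree-sliced constructions are metrics and compare them with line slicing experimentally. Quellmalz et al. (2024) obtain Hölder comparisons between spherical OT and slicing along parallels. In Euclidean space, sharp exponents relating sliced, max-sliced and ordinary Wasserstein distances are now known (Carlier et al., 2025; Niles-Weed & Shkrob, 2026; Zighem, 2026). There, bi-Lipschitz equivalence fails because an exponent is smaller than one. To our knowledge, no bi-Lipschitz classification of the STSW family has been given.

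Our separation result is an analogue of the $L^1$ non-inequality of Ornstein (1962). Its convexity argument follows Conti et al. (2005), Kirchheim & Kristensen (2016) and Kazaniecki et al. (2017). Those arguments insert oscillations locally. This cannot be done directly here, because an oscillation seen by one spherical cap is also seen by the caps tangent to it at that place. We overcome this with Besicovitch compression, following ideas of Fefferman (1971) and Falconer (1986).

**Contribution.** We prove three results.

1. We give a normal form for STSW as a sum of one, two or three seminorms that do not depend on $k$ or $\zeta$.

2. We prove a localization theorem for all invariant Lipschitz splitting maps. With the normal form, it shows that for $\zeta,\zeta'\ne0$ the inequality above holds **if and only if $\min(k,3)\le\min(k',3)$**.

3. We show that $\mathrm{STSW}_{k,\zeta}$ exceeds the one-edge distance by at most a logarithmic factor, uniformly in $k$.

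**Organization.** §2 recalls the definitions. §3 derives the normal form, §4 presents the localization theorem, and §5 gives the classification and the logarithmic bound. The longer proofs are in the Appendix.

## 2 Preliminaries

Throughout, $d\ge2$. Spheres and compact groups carry their invariant probability measures. Constants in $\lesssim$ and $\asymp$ never depend on the measures being compared.

**Spherical Trees.** For $x\in\mathbb S^d$, let $S_x=\mathbb S^d\cap x^\perp$ and write
$$y=x\cos r+\theta\sin r,\qquad r=r_x(y)\in[0,\pi],\quad\theta\in S_x.$$
The sets $\{r_x=t\}$ are the *parallels* about $x$. The tree $\mathcal T$ with root $x$ and edges $y_1,\dots,y_k\in S_x$ consists of $k$ copies of $[0,\pi]$ glued at $0$. A splitting map is a continuous probability vector $\alpha(y,\mathcal T)\in\mathbb R^k$. It sends the fraction $\alpha(y,\mathcal T)_i$ of the mass at $y$ to height $r_x(y)$ on edge $i$. We call $\alpha$ *admissible* if it is $\mathrm O(d+1)$-invariant and Lipschitz in $y$, uniformly in $\mathcal T$.

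**Spherical Tree-Sliced Wasserstein Distance.** For a signed measure $m$, put
$$p^\alpha_x(m)=\mathbb E\sum_{i=1}^k\Big|\int\alpha(y,\mathcal T)_i\,dm(y)\Big|,$$
where the edges are independent and uniform on $S_x$. With $f=\mu-\nu$, the formula for $\mathrm W_1$ on a tree gives
$$\mathrm{STSW}_\alpha(\mu,\nu)=\int_{\mathbb S^d}\int_0^\pi p_x^\alpha\big(f|_{\{r_x>t\}}\big)\,dt\,dx.\tag{1}$$
We write $\mathrm{STSW}_{k,\zeta}$ for the admissible map chosen by Tran et al. (2025a):
$$\alpha=\operatorname{softmax}(\zeta\beta_1,\dots,\zeta\beta_k),\qquad\beta_i=\sin r\cdot\arccos\langle\theta,y_i\rangle.$$
If $k=1$ or $\zeta=0$, then (1) is the $L^1$ spherical cap discrepancy
$$\mathrm{Cap}(\mu,\nu)=\int_{\mathbb S^d}\int_0^\pi|f(\{r_x>t\})|\,dt\,dx.$$
Since $\sum_i\alpha_i=1$, we always have $\mathrm{Cap}\le\mathrm{STSW}_\alpha$.

**Classical Tools.** Let $\mathcal H_\ell$ denote the spherical harmonics of degree $\ell$ on $\mathbb S^n$.

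- **(T1)** An integrable kernel depending only on $\langle\theta,y\rangle$ acts on $\mathcal H_\ell$ by a scalar (the Funk–Hecke formula; Dai & Xu, 2013). For the kernel $|\theta-y|$ this scalar is $c_n\Gamma(\ell-\frac12)/\Gamma(\ell+n+\frac12)$, with $c_n\ne0$.
- **(T2)** The operator $(-\Delta+(n-1)^2/4)^{1/2}$, which equals $\ell+\frac{n-1}2$ on $\mathcal H_\ell$, is pseudodifferential of order one. Pseudodifferential operators of order $p$ map $W^{p,q}$ boundedly to $L^q$ for $1<q<\infty$ (Taylor, 1981).
- **(T3)** Every bounded sequence in $L^1$ of a finite measure space has a subsequence whose Cesàro means converge almost everywhere to an integrable function (Komlós, 1967).

## 3 A Normal Form for STSW

In this section, we analyze the softmax on one parallel and then integrate over parallels.

### 3.1 Splitting on a parallel

Let $n=d-1$ and $\Sigma=\mathbb S^n$, with geodesic distance $\varrho$. For $\mathbf y\in\Sigma^k$, let
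$$u(\theta,\mathbf y)=\big(\varrho(\theta,y_i)-\tfrac\pi2\big)_{i=1}^k.$$
This vector changes sign when either $\theta$ or $\mathbf y$ does. With $\varphi(v)=e^{v_1}/\sum_ie^{v_i}$, we have $\alpha_1=\varphi(\zeta\sin r\cdot u)$. Decompose
$$\varphi(su)=\tfrac1k+s\Psi^1_s(u)+s^2\Psi^2_s(u),\tag{2}$$
where
$$\Psi_s^1(u)=\frac{\varphi(su)-\varphi(-su)}{2s},\qquad\Psi_s^2(u)=\frac{\varphi(su)+\varphi(-su)-2/k}{2s^2}.$$
Both functions extend smoothly to $s=0$. For $k=2$ we have $\Psi^2_s\equiv0$.

**Definition 3.1.** For a signed measure $m$ on $\Sigma$, set
$$A_s^jm(\mathbf y)=\int\Psi_s^j(u(\theta,\mathbf y))\,dm(\theta),\qquad Km(y)=\int|\theta-y|\,dm(\theta),$$
and $|m|_K=\|Km\|_{L^1(\Sigma)}$. We say that $m$ has *parity $j$* if the antipodal map multiplies it by $(-1)^j$.

By (T1), $|\cdot|_K$ is a norm.

**Theorem 3.2.** *Let $j\in\{1,2\}$, $k>j$ and $s_0>0$. Uniformly over $|s|\le s_0$ and measures $m$ of parity $j$,*
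$$\|A^j_sm\|_{L^1(\Sigma^k)}\asymp|m|_K,\qquad\|\partial_sA^j_sm\|_{L^1(\Sigma^k)}\lesssim|m|_K.$$

The proof is in Appendix A.1.

### 3.2 Integration over parallels

**Definition 3.3.** For $j=1,2$, push the measure $(\sin r_x)^j\mathbf 1_{\{r_x>t\}}f$ forward to $S_x$ by $y\mapsto\theta$, and let $m^j_{x,t}$ be its part of parity $j$. Define
$$N_0=\mathrm{Cap},\qquad N_j(\mu,\nu)=\int_{\mathbb S^d}\int_0^\pi|m^j_{x,t}|_K\,dt\,dx.$$
Set $\operatorname{type}(k,\zeta)=\min(k,3)$ for $\zeta\ne0$, and $\operatorname{type}(k,0)=1$.

**Theorem 3.4 (Normal form).** *With constants depending only on $d,k,\zeta$,*
$$\mathrm{STSW}_{k,\zeta}\asymp\sum_{0\le j<\operatorname{type}(k,\zeta)}N_j.$$

The proof is in Appendix A.2. There are thus at most three classes, and it remains to show that averaging over roots does not merge them.

## 4 Localization to a Single Parallel

In this section, the splitting maps are arbitrary admissible maps, possibly with different numbers of edges.

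### 4.1 The localization theorem

**Theorem 4.1 (Localization).** *Suppose that $\mathrm{STSW}_\alpha(\mu,\nu)\le C_0\,\mathrm{STSW}_{\alpha'}(\mu,\nu)$ for all $\mu,\nu$ with smooth positive densities. Then for every $x$, every $t\in(0,\pi/2)$ and every finitely supported signed measure $m$ on $\{r_x=t\}$,*
$$p_x^\alpha(m)+p^\alpha_{-x}(m)\le C_0\big(p_x^{\alpha'}(m)+p_{-x}^{\alpha'}(m)\big).$$

The proof is in Appendix A.4.

**Corollary 4.2.** *For admissible $\alpha$, we have $\mathrm{STSW}_\alpha\asymp\mathrm{Cap}$ if and only if each $\alpha(\cdot,\mathcal T)$ is constant on the parallels about the root of $\mathcal T$.*

*Proof.* For necessity, apply Theorem 4.1 to differences of two Dirac masses, and use continuity at the equator. Conversely, if $\alpha_i=a(r)$ and $F(t)=f(\{r>t\})$, then
$$\int_{r>t}a(r)\,df=a(t)F(t)+\int_t^\pi a'(r)F(r)\,dr,$$
and $a,a'$ are uniformly bounded. ∎

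### 4.2 Prescribing the density of a family of geodesics

The geometric input to Theorem 4.1 concerns the geodesic flow
$$\Phi_t(x,\theta)=(x\cos t+\theta\sin t,\,-x\sin t+\theta\cos t)$$
on $U=\{(x,\theta):\theta\in S_x\}$. Fix a pole $o$. For $x\ne-o$, let $R_x$ be the rotation in the plane of $o$ and $x$ that takes $o$ to $x$, with $R_o=I$. For $e\in S_o$ and continuous $a\ge0$ on $U$, put
$$V_a(x,t)=\int_{S_x}a(\Phi_t(x,\theta))\,d\theta,\qquad V_a^e(x,t)=\int_{S_x}|\theta-R_xe|^2\,a(\Phi_t(x,\theta))\,d\theta.$$

**Theorem 4.3.** *Let $\Omega=\mathbb S^d\times(-\frac\pi2,\frac\pi2)$. For every bounded measurable $v\ge0$ on $\Omega$, every $e\in S_o$ and every $\varepsilon>0$, there is a continuous $a\ge0$ with*
$$\int_\Omega|V_a-v|^{1/2}+(V_a^e)^{1/2}<\varepsilon.$$

The proof is in Appendix A.3.

*Remark.* The mass $\int V_a(x,t)\,dx$ does not depend on $t$, so the statement is false in $L^1$. The square root allows unwanted mass to be hidden on a small set.

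## 5 Classification of STSW Distances

### 5.1 Exactly three classes

**Theorem 5.1.** *There is a finite $C$ with $\mathrm{STSW}_{k,\zeta}\le C\,\mathrm{STSW}_{k',\zeta'}$ on $\mathcal P(\mathbb S^d)$ if and only if*
$$\operatorname{type}(k,\zeta)\le\operatorname{type}(k',\zeta').$$
*Otherwise the ratio is unbounded even among smooth positive densities.*

*Proof.* Sufficiency is Theorem 3.4. Suppose that $j=\operatorname{type}(k',\zeta')<\operatorname{type}(k,\zeta)$. On the parallel $t=\pi/4$, identified with $\Sigma$, take
$$m=\delta_\theta-\delta_{-\theta}\quad(j=1),\qquad m=\delta_\theta+\delta_{-\theta}-\delta_{\theta'}-\delta_{-\theta'}\quad(j=2),$$
where $\theta'\ne\pm\theta$. This measure has mass zero and parity $j$. By (2),
$$p_x(m)=p_{-x}(m)=k|s|^j\|A^j_sm\|_1,\qquad s=\zeta/\sqrt2.$$
This is positive by Theorem 3.2. The corresponding quantity for $(k',\zeta')$ vanishes, because either $\zeta'=0$ or $\Psi^j\equiv0$. Theorem 4.1 excludes every finite $C$. ∎

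### 5.2 A logarithmic bound on the gap

**Theorem 5.2.** *There is $C=C(d,\zeta)$ such that, for all $k\ge1$ and all $\mu,\nu\in\mathcal P(\mathbb S^d)$,*
$$\mathrm{Cap}(\mu,\nu)\le\mathrm{STSW}_{k,\zeta}(\mu,\nu)\le C\,\mathrm{Cap}(\mu,\nu)\log\Big(2+\frac1{\mathrm{Cap}(\mu,\nu)}\Big).$$

The right side is read as zero when $\mathrm{Cap}=0$. The proof is in Appendix A.5.

*Remark.* The supremum of the exponents $\gamma$ for which $\mathrm W_1\lesssim\mathrm{STSW}_{k,\zeta}^\gamma$ is therefore independent of $(k,\zeta)$. Also, let $\mu$ have $M$ atoms and let $\nu$ be uniform, as in a uniformity loss. For each radius $t\le cM^{-1/d}$, at least half the caps contain no atom, so $\mathrm{Cap}\gtrsim M^{-1-1/d}$. Any number of edges thus increases this loss by a factor of at most $C\log(M+1)$.

## 6 Conclusion

The second and third edges of a spherical tree each strengthen STSW by an unbounded factor. Every further edge, and every change of a nonzero $\zeta$, changes it by a bounded factor. For fixed $\zeta$, the total gain is at most logarithmic. Our separating construction gives no explicit rate, and we do not claim that the logarithm is optimal. The results concern the exact distances and leave open how the edges affect Monte Carlo error and optimization.

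## Appendix A: Theoretical Proofs

### A.1 Proof of Theorem 3.2

**Result 1 (Representation).** Let $\Psi$ be smooth, and suppose that the $2k$ points of $Z=\{\pm y_i\}$ are distinct. For $z=\pm y_i$, put $c_z=\pm\partial_i\Psi(u(z,\mathbf y))$. Then, with $w=Km$,
$$\int\Psi(u(\theta,\mathbf y))\,dm(\theta)=\sum_{z\in Z}c_zw(z)+\int g_{\mathbf y}(\theta)w(\theta)\,d\theta.\tag{3}$$
Here $g_{\mathbf y}(\theta)$ is jointly $\mathrm O(n+1)$-invariant. Uniformly in $\mathbf y$, its $L^1$ norm is controlled by the $C^{n+2}$ norm of $\Psi$ on $[-\frac\pi2,\frac\pi2]^k$.

To prove this, let
$$h(\theta)=\Psi(u(\theta,\mathbf y))-\sum_zc_z|\theta-z|,\qquad\delta_i=\varrho(\theta,\{\pm y_i\}),\qquad\delta=\min_i\delta_i.$$
Since $|\nabla^pu_i|\lesssim\delta_i^{1-p}$ for $p\ge1$, the chain rule gives
$$\nabla^p\Psi(u)=\sum_i\partial_i\Psi(u)\nabla^pu_i+O(\delta^{2-p}),\qquad2\le p\le n+1.$$
Fix $i$, and let $z$ be the nearer of $\pm y_i$ to $\theta$. Freezing $\partial_i\Psi(u)$ at $z$ turns the $i$-th term into $c_z\nabla^p\varrho(\theta,z)$, with error $O(\delta_i^{2-p})$. Replacing $\varrho$ by $2\sin(\varrho/2)=|\theta-z|$ costs no more. The function $|\theta+z|$ is smooth on this hemisphere. Hence $h$ is Lipschitz and $|\nabla^ph|\lesssim\delta^{2-p}$ off $Z$, uniformly in $\mathbf y$.

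These are also the distributional derivatives of $h$. For $n=1$, the jumps of $h'$ cancel. For $n\ge2$, the boundary terms on spheres of radius $\delta$ about $Z$ are $O(\delta)$. Thus $h$ is bounded in $W^{n+1,q}$ for any fixed $q>1$ with $q(n-1)<n$.

By (T1), $K^{-1}$ is a polynomial of degree $n+1$ in the operator of (T2). So $g_{\mathbf y}=K^{-1}h$ is bounded in $L^q$, and Fubini gives (3).

Averaging (3) over $\mathbf y$, with $\Psi=\Psi^j_s$ and $\Psi=\partial_s\Psi^j_s$, proves both upper bounds. Let $\widetilde A_sw$ be the right side of (3) for $\Psi=\Psi_s^j$, defined on the functions $w\in L^1(\Sigma)$ of parity $j$. This operator is bounded, equivariant and norm-continuous in $s$. By compactness of $[-s_0,s_0]$, it suffices to bound it below for each fixed $s$.

**Result 2 (Reduction to injectivity).** If $\widetilde A_s$ is injective, it is bounded below.

By parity, the terms at $y_i$ and $-y_i$ in (3) agree. Therefore
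$$\widetilde A_sw=2\sum_ic_i(\mathbf y)w(y_i)+\int g_{\mathbf y}w,\qquad c_i(\mathbf y)=\partial_i\Psi^j_s(u(y_i,\mathbf y)).$$
The function $c_1$ is not identically zero. For $j=1$ this follows from $\partial_1\varphi>0$. For $j=2$, the vector $u(y_1,\mathbf y)$ ranges over $\{-\frac\pi2\}\times[-\frac\pi2,\frac\pi2]^{k-1}$, and the shift invariance of $\varphi$ gives
$$\partial_2\partial_1\Psi_s^2(-\tfrac\pi2,\dots,-\tfrac\pi2)=\partial_2\partial_1\varphi(0)=\frac{2-k}{k^3}\ne0.$$
Now
$$\mathbb E\big[c_1\widetilde A_sw\,\big|\,y_1\big]=2\,\mathbb E[c_1^2]\,w(y_1)+Tw(y_1),$$
where $T$ has an integrable $\mathrm O(n+1)$-invariant kernel. Such a kernel is an $L^1$ limit of polynomials in $\langle\theta,y_1\rangle$, so $T$ is compact on $L^1$. If $\|w_l\|_1=1$ and $\widetilde A_sw_l\to0$, a subsequence therefore converges to a nonzero element of the kernel.

**Result 3 (Injectivity).** The kernel is closed and $\mathrm O(n+1)$-invariant. If nonzero, it contains some $\mathcal H_\ell$ with $\ell\equiv j\pmod2$. Then $A^j_s(Y\,d\theta)=0$ for all $Y\in\mathcal H_\ell$.

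Note that the kernel $\varrho-\frac\pi2=-\arcsin\langle\theta,y\rangle$ acts by a nonzero scalar on every odd $\mathcal H_p$. Indeed, $\arcsin$ has positive odd Taylor coefficients, and $\langle\theta,y\rangle^p$ is positive semidefinite and positive on $\mathcal H_p$.

*Case $j=1$.* Differentiate $A_s^1(Y\,d\theta)=0$ in $y_1$ at $y_1=\dots=y_k=y$. By dominated convergence,
$$\partial_1\varphi(0)\,\nabla_y\int\varrho(\theta,y)Y(\theta)\,d\theta=0.$$
This contradicts the preceding observation.

*Case $j=2$, $s=0$.* The function $\Psi_0^2$ is quadratic, and its $u_2u_3$ coefficient is $2/k^3$. Testing against $P(y_2)P'(y_3)$, for odd harmonics $P,P'$, gives $\mathcal H_\ell\perp PP'$. These products span all even polynomials on $\Sigma$, a contradiction.

*Case $j=2$, $s\ne0$.* Write
$$\varphi(su)=\int_0^\infty e^{su_1}\prod_i\exp(-\tau e^{su_i})\,d\tau.$$
Let $\kappa_p(\tau)$ be the eigenvalue of the kernel $\exp(-\tau e^{s(\varrho-\pi/2)})$ on $\mathcal H_p$. It is the Laplace transform of a nonzero real measure, so $\kappa_p\not\equiv0$. Also $\kappa_0>0>\kappa_0'$. For a complex harmonic $P$ of degree $p\ge1$, the product $P(y_2)P(y_3)$ is even in $\mathbf y$ and has mean zero. Hence
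$$s^2\,\mathbb E\big[\Psi_s^2(u)P(y_2)P(y_3)\big]=P(\theta)^2\int_0^\infty(-\kappa_0')\,\kappa_p^2\,\kappa_0^{k-3}\,d\tau.$$
The integral is positive, so $\mathcal H_\ell\perp P^2$. This fails for $P=(\theta_1+i\theta_2)^{\ell/2}$ if $\ell>0$, and for $P=\theta_1$ if $\ell=0$. ∎

### A.2 Proof of Theorem 3.4

We may assume $k\ge2$ and $\zeta\ne0$. Fix $x$. By symmetry among the edges and (2), the integrand in (1) equals
$$k\,\big\|\tfrac1kf(\{r>t\})+\zeta F^1_t+\zeta^2F^2_t\big\|_{L^1(\Sigma^k)},\qquad F^j_t=\int_{r>t}(\sin r)^j\,\Psi^j_{\zeta\sin r}(u)\,df.$$
Since $\mathbb E\varphi(su)=1/k$, the three terms are the mean, the odd part and the centered even part of this function of $\mathbf y$. Its norm is thus comparable to the sum of their norms. For $k=2$ the last term vanishes.

Let $j<k$, $B_t=A^j_{\zeta\sin t}$ and $m_t=m^j_{x,t}$. Fubini gives
$$F^j_t=B_tm_t+\int_t^\pi(\partial_rB_r)m_r\,dr.$$
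By Theorem 3.2,
$$\|F_t^j\|_1\lesssim|m_t|_K+\int_t^\pi|m_r|_K\,dr,\qquad|m_t|_K\lesssim\|F^j_t\|_1+\int_t^\pi|m_r|_K\,dr.$$
Gronwall's inequality yields $\int_0^\pi\|F_t^j\|_1\,dt\asymp\int_0^\pi|m_t|_K\,dt$. Integrate over $x$. ∎

### A.3 Proof of Theorem 4.3

If $(y,\eta)\in U$ has probability density $a$, then $V_a(\cdot,t)$ is the density of $x=y\cos t-\eta\sin t$. Fix a small $\kappa>0$.

**Result 1 (Compression).** There are continuous probability densities $a_N$, supported within $\kappa$ of $(o,e)$, such that:

1. for $\kappa<|t|<\pi/2$, the measure of the support of $V_{a_N}(\cdot,t)$ tends to zero;
2. for some $t_*>0$, the functions $V_{a_N}$ are uniformly bounded on $0\le t\le t_*$.

We use a digit construction in the manner of Sawyer (1987) and Keich (1999). Since $d\ge2$, there is a unit vector $e'\perp o,e$. Near $(o,e)$, coordinates on $U$ are $p=\langle y,e'\rangle$, $q=\langle\eta,e'\rangle$, the projection $w$ of $y$ onto $\{o,e'\}^\perp$, and the projection $w'$ of $\eta$ onto $\{o,e,e'\}^\perp$.

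Take the following independent variables: uniform bits $b_1,\dots,b_N$; variables $\xi,\xi'$ with a continuous density supported in $[-1,1]$; and $(w,w')$ with a fixed continuous density of small support. With $s_j=1-2j/N$ and a small fixed $\gamma>0$, set
$$p=\gamma\Big(\sum_jb_j2^{-j}+2^{-N}\xi\Big),\qquad q=-\gamma\cot\kappa\,\Big(\sum_js_jb_j2^{-j}+2^{-N}\xi'\Big).$$
This defines $a_N$. For $\tau=\tan t/\tan\kappa$,
$$\frac{\langle x,e'\rangle}{\gamma\cos t}=\sum_jc_jb_j+2^{-N}(\xi+\tau\xi'),\qquad c_j=(1+\tau s_j)2^{-j}.\tag{4}$$

If $|\tau|>1$, choose $j$ with $|s_j+1/\tau|\le2/N$. Then $N-j\to\infty$ and $\sum_{i>j}|c_i|\le C_\tau2^{-j}/N$. The values of (4) lie in $2^j$ intervals of total length at most $C_\tau(1/N+2^{j-N})$, which tends to zero. This proves the first assertion.

If $0\le\tau\le\frac12$, then $c_j\ge2c_{j+1}$ and $c_N\ge2^{-N-1}$. The $2^N$ sums in (4) are thus $2^{-N-1}$-separated, so (4) has uniformly bounded density. For small $t$ and fixed $(p,q,w')$, the map from $w$ to the projection of $x$ onto $\{o,e'\}^\perp$ is $C^1$-close to the identity. That projection therefore has bounded conditional density given $(p,q)$. This proves the second assertion.

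**Result 2 (A localized limit).** The sequence $V_{a_N}$ is bounded in $L^1(\Omega)$ and tends to zero in measure on $|t|>\kappa$. Pass to a subsequence converging almost everywhere there, apply (T3), and rename the resulting Cesàro means $a_N$.

Then $V_{a_N}\to V$ almost everywhere, where $V\ge0$ is integrable and supported in $\{|t|\le\kappa,\ |x-o|\le C\kappa\}$. Bounded convergence on $[0,t_*]$ gives $\int V>0$, and we rescale so that $\int V=1$. Egorov's theorem and the Cauchy–Schwarz inequality give
$$\int_\Omega|V_{a_N}-V|^{1/2}\to0.\tag{5}$$

**Result 3 (Superposition).** By density and subadditivity of the square root, we may assume that $v$ is continuous and compactly supported in $\Omega\cap\{x\ne-o\}$. Extend $V$ by zero for $|t|>\kappa$. As $\kappa\to0$,
$$\int v(x_0,t_0)\,V(R_{x_0}^{-1}x,t-t_0)\,dx_0\,dt_0\longrightarrow v(x,t)$$
uniformly. Indeed, $x_0\mapsto R_{x_0}^{-1}x$ has differential $-R_x^{-1}$ at $x_0=x$, so it is a change of variables with Jacobian $1+O(\kappa)$ on the relevant ball. For fixed $\kappa$, this integral is an $L^1$ limit of Riemann sums
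$$W=\sum_l\lambda_lV(R_{x_l}^{-1}x,t-t_l),\qquad\lambda_l\ge0,\quad(x_l,t_l)\in\operatorname{supp}v.$$
We take $\kappa$ small enough that $|t_l|<\pi/2-\kappa$.

Put $a=\sum_l\lambda_l\,a_N\circ R_{x_l}^{-1}\circ\Phi_{-t_l}$. By (5) and the identity $V_{a_N}(x,t+\pi)=V_{a_N}(-x,t)$, we have $\int_\Omega|V_a-W|^{1/2}\to0$ as $N\to\infty$.

Where $|t-t_l|\le\kappa$, the $l$-th summand involves only directions with $|\theta-R_xe|\le C_v\kappa$. Elsewhere its contribution tends to zero in $L^{1/2}$. Hence
$$\limsup_N\int_\Omega(V^e_a)^{1/2}\le C_v\kappa\int_\Omega W^{1/2}.$$
Choose first $\kappa$, then the Riemann sum, then $N$. ∎

### A.4 Proof of Theorem 4.1

Let $\Omega_+=\mathbb S^d\times(0,\frac\pi2)$, ignoring the null set $x=-o$. For $z=(x,t)\in\Omega_+$, define
$$S_f(z)=(f|_{\{r_x>t\}},\,f|_{\{r_x<t\}}),\qquad q^\alpha_x(m,m')=p^\alpha_x(m)+p^\alpha_{-x}(m').$$
Put $G_0(z,S)=C_0q_x^{\alpha'}(S)-q_x^\alpha(S)$. This function is $1$-Lipschitz for the seminorm $Q_x=C_0q_x^{\alpha'}+q_x^\alpha$. Substitute $(x,t)\mapsto(-x,\pi-t)$ in the half $t>\pi/2$ of (1). By homogeneity, the hypothesis becomes
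$$\int_{\Omega_+}G_0(z,S_f(z))\,dz\ge0\quad\text{for all smooth $f$ with }\textstyle\int f=0.\tag{6}$$
For $e\in S_o$, let $y_e(z)=x\cos t+R_xe\sin t$ and $D_e(z)=(-\delta_{y_e(z)},\delta_{y_e(z)})$.

**Result 1 (Gaussian increments).** For every measurable $\sigma:\Omega_+\to[0,1]$ and every $\varepsilon>0$, there is a smooth centered Gaussian field $h$ on $\mathbb S^d$, with $\int h=0$, such that $X(z)=\int_{r_x<t}h$ satisfies
$$\int_{\Omega_+}\Big(\big|\sqrt{\operatorname{Var}X}-\sigma\big|+\mathbb E\,Q_x(S_h-XD_e)\Big)dz<\varepsilon.\tag{7}$$

Fix a smooth $\psi\ge0$ with $\psi(0)>0$ and $\psi=0$ on $[1,\infty)$. For $(y,\eta)\in U$, define
$$w_{y,\eta}(y')=\psi(|y'-y|^2/\rho^2)\,\sin(\Lambda\langle y',\eta\rangle/\rho).$$
This function has integral zero, by reflection in $\eta^\perp$. Given a continuous $a\ge0$, let $h$ have the smooth covariance kernel
$$c_\Lambda\rho^{-2d-1}\int_Ua(y,\eta)\,w_{y,\eta}\otimes w_{y,\eta}.$$
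Then $h$ is almost surely smooth with integral zero.

Write $\Phi_t(x,\theta)=(y_\theta,n_\theta)$. We claim that, for suitable $c_\Lambda>0$ and every Lipschitz $g$,
$$\lim_{\Lambda\to\infty}\lim_{\rho\to0}\operatorname{Var}\int_{r_x<t}gh=\sin^{d-1}t\int_{S_x}g(y_\theta)^2\big[a(y_\theta,n_\theta)+a(y_\theta,-n_\theta)\big]d\theta.\tag{8}$$

Since $|\int gw_{y,\eta}|\lesssim\rho^{d+1}$, the functions $w_{y,\eta}$ whose supports miss the boundary of the cap contribute $O(\rho)$ to the variance. The same estimate gives $\operatorname{Var}\int_{\mathbb S^d}gh=O(\rho)$.

For the remaining ones, write $r_x(y)=t-s\rho$ with $|s|\le2$, and rescale by $\rho$. The cap becomes a half-space in the tangent space, and the inner limit in (8) is
$$\sin^{d-1}t\int_{S_x}g(y_\theta)^2\int_{S_{y_\theta}}a(y_\theta,\eta)\,J_\Lambda(\eta,n_\theta)\,d\eta\,d\theta.$$
Here, with $w^0_\eta(v)=\psi(|v|^2)\sin(\Lambda\langle v,\eta\rangle)$ on $\mathbb R^d$, Plancherel's theorem gives
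$$J_\Lambda(\eta,n)\ \propto\ \int_{\mathbb R}\Big(\int_{\langle v,n\rangle<s}w_\eta^0\Big)^2ds\ \propto\ \int_{\mathbb R}\frac{|\widehat{w^0_\eta}(\tau n)|^2}{\tau^2}\,d\tau.$$
This depends only on $|\langle\eta,n\rangle|$. Choose $c_\Lambda$ so that $\int J_\Lambda\,d\eta=2$.

The function $\widehat{w_\eta^0}$ vanishes at $0$ and is a difference of translates of a fixed Schwartz function by $\pm\Lambda\eta$. So the last integral decays faster than any power of $\Lambda$ when $n$ stays away from $\pm\eta$. Its average over $n$ is
$$c\int|\widehat{w^0_\eta}(\xi)|^2|\xi|^{-d-1}\,d\xi\gtrsim\Lambda^{-d-1}.$$
Thus $J_\Lambda\,d\eta\to\delta_n+\delta_{-n}$, which proves (8). In each of the two limits, the variances are bounded uniformly in $(x,t)$ and over $g$ of bounded Lipschitz norm. For the first limit this holds because the boundary strip has measure $O(\rho)$.

Pairing the two components of $S_h-XD_e$ with $g$ gives
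$$\int_{\mathbb S^d}gh-Y_g\quad\text{and}\quad Y_g,\qquad\text{where }Y_g=\int_{r_x<t}\big(g-g(y_e)\big)h.$$
Since $(y_\theta,-n_\theta)=\Phi_{-t}(x,-\theta)$, formula (8) gives, in the iterated limit,
$$\operatorname{Var}X\to\sin^{d-1}t\,\big(V_a(x,t)+V_a(x,-t)\big),\qquad\lim\operatorname{Var}Y_g\lesssim V^e_a(x,t)+V_a(x,-t).$$
Choose $a$ by Theorem 4.3 for $v=\sigma^2\sin^{1-d}t\cdot\mathbf 1_{\{t>\varepsilon'\}}$, with accuracy $\varepsilon'$. Let $g$ range over the coordinates of the splitting maps. Dominated convergence in $(z,\mathcal T)$ shows that the left side of (7) is $O(\varepsilon')$ in the limit. This proves Result 1.

**Result 2 (Iteration).** Fix $e_1,\dots,e_M\in S_o$, and let $j(l)$ run cyclically through $1,\dots,M$. With $Z$ standard normal, define
$$G_{l+1}(z,S)=\min_{0\le\sigma\le1}\mathbb E\,G_l\big(z,S+\sigma ZD_{e_{j(l)}}(z)\big).$$
Then $G_{l+1}\le G_l$, each $G_l$ is $1$-Lipschitz for $Q_x$, and each satisfies (6).

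Only the last assertion needs proof. Assume it for $G_l$, and fix $f$. Using a fine finite grid in $[0,1]$, choose a measurable $\sigma(z)$ that attains the minimum at $S=S_f(z)$ up to $\varepsilon$. Take $h$ from Result 1. Applying (6) for $G_l$ to each realization of $f+h$, we get
$$0\le\mathbb E\int G_l(z,S_{f+h})\le\int\mathbb E\,G_l(z,S_f+XD_{e_{j(l)}})+\varepsilon\le\int G_{l+1}(z,S_f)+C\varepsilon.$$
The last step uses only that each $X(z)$ is a centered Gaussian satisfying (7). Let $\varepsilon\to0$.

Now put $g_l(t,c)=G_l(z,\sum_jc_jD_{e_j}(z))$ for $c\in\mathbb R^M$. By invariance this does not depend on $x$, and it is continuous in $t$. We have $g_l(t,0)\le0$, and (6) with $f=0$ forces $g_l(t,0)=0$ for every $t$.

Fix $t$. The functions $g_l(t,\cdot)$ are uniformly Lipschitz and vanish at $0$, so they decrease to a finite Lipschitz function $g_\infty\le g_0(t,\cdot)$. It satisfies
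$$g_\infty(c)\le\mathbb E\,g_\infty(c+\sigma Z\mathbf e_j)$$
for each coordinate vector $\mathbf e_j$ and each $\sigma\in[0,1]$. Mollifying and letting $\sigma\to0$ shows that $g_\infty$ is separately convex, that is, convex in each coordinate.

**Result 3 (Homogeneity).** Let $g:\mathbb R^M\to\mathbb R$ be $L$-Lipschitz with $g(\lambda c)=|\lambda|g(c)$. If $g$ has a finite separately convex minorant, then $g\ge0$.

This is a case of the theorem of Kirchheim & Kristensen (2016), and we include the argument. Let $b$ be the supremum of all such minorants. Their family is stable under $b\mapsto b(\lambda\,\cdot)/\lambda$ for $\lambda>0$, and under $b\mapsto b(\cdot+v)-L|v|$. Hence $b$ is separately convex, positively homogeneous and $L$-Lipschitz.

The function $\lambda\mapsto b(c+\lambda\mathbf e_j)-\lambda b(\mathbf e_j)$ is convex and bounded on $[0,\infty)$. It therefore decreases to a limit $T_jb(c)\le b(c)$. The function $T_jb$ has the same three properties as $b$, and
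$$T_jb(c+s\mathbf e_j)=T_jb(c)+s\,b(\mathbf e_j).$$
Any such identity that $b$ satisfies in another coordinate is inherited by $T_jb$. So $T_M\cdots T_1b$ is a linear minorant of $g$. Since $g$ is even, $g\ge0$.

Results 2 and 3 give $g_0(t,c)\ge0$ for all $t$ and $c$. This is the required inequality for $m=\sum_jc_j\delta_{y_{e_j}}$. Invariance extends it to every root. ∎

### A.5 Proof of Theorem 5.2

Constants here depend only on $d$ and $\zeta$. Fix a root $x$, and write $r=r_x$ and $N=\mathrm{Cap}(\mu,\nu)$. Define the seminorms
$$[h]=\int_{\mathrm O(d+1)}\Big|\int h(Ry)\,df(y)\Big|\,dR,\qquad\{h\}=\int_0^\pi[h\mathbf 1_{r>t}]\,dt.$$
Then $[h]\le2\|h\|_{L^1}$, $\{1\}=N$, and $\mathrm{STSW}_{k,\zeta}=\mathbb E\sum_i\{\alpha_i\}$ by invariance.

Let $H=\mathbf 1_{(0,\infty)}$ and $D(s)=[H(\langle x,\cdot\rangle-s)]$. Since $f$ has mass zero, $D$ vanishes outside $[-1,1]$, and
$$N=\int_{-1}^1D(s)(1-s^2)^{-1/2}\,ds.\tag{9}$$
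We will use that a coordinate of a uniform point of $\mathbb S^d$ has bounded density, because $d\ge2$.

For $\delta\le1$, a *$\delta$-bump at $z$* is a smooth function $g$ supported within $C\delta$ of $z$, with $|\nabla^pg|\le C_p\delta^{-p}$ for all $p\ge0$.

**Result 1 (Decomposition into caps).** Let $g$ be a $\delta$-bump at $z$, and fix $\chi$ with $\widehat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$. Then
$$g(y)\chi(u)=\int_{\mathbb R^{d+1}\times\mathbb R}L(a,b)\,H\big(u+\langle a,y-z\rangle/\delta+b\big)\,da\,db,\tag{10}$$
where $|L(a,b)|\lesssim\omega(a,b):=(1+|a|+|b|)^{-d-10}$. Moreover, $[g]\lesssim N$.

Write $g(y)=g_0((y-z)/\delta)$, with $g_0$ in a bounded subset of $C_c^\infty(\mathbb R^{d+1})$. Define a Schwartz function by $\widehat L_1(\xi,\tau)=g_0(\xi/\tau)\widehat\chi(-\tau)$. Taking the Fourier transform in $u$ verifies that
$$\int L_1(a,-u-\langle a,v\rangle)\,da=g_0(v)\chi(u).$$
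So $L=-\partial_bL_1$ gives (10). Taking $u=0$ and $\chi(0)=1$, we obtain
$$[g]\lesssim\int\omega(a,b)\,D\Big(\frac{\langle a,z\rangle-\delta b}{|a|}\Big)\,da\,db\lesssim\int D\le N,$$
where we integrated first over the direction of $a$.

**Result 2 (Strips).** Let $\delta\le\rho\le1$ and $\varepsilon\le\frac12$ be dyadic. Call a smooth function $h$ a *$(\rho,\delta)$-strip* if:

- it is supported in $\{\rho/2\le\sin r\le2\rho\}$ and within $C\delta$ of a great circle $\Gamma$ through $x$;
- $|\nabla^ph|\le C_p\delta^{1-p}$ for all $p\ge0$.

Every such function satisfies
$$\{h\}\lesssim N\big(\rho+\delta\log\tfrac1\varepsilon\big)+\rho\delta\varepsilon.\tag{11}$$

A partition of unity gives $h=\delta\sum_mg_m$, with $O(\rho/\delta)$ nonzero $\delta$-bumps at $\delta$-separated points $z_m\in\Gamma$. Let $I_m$ be the smallest interval containing $r(\operatorname{supp}g_m)$. Then $|I_m|\lesssim\delta$, and on $I_m$,
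$$\sin t\ge\rho/2,\qquad|\cos t-\langle x,z_m\rangle|\lesssim\rho\delta.$$
For $t\notin I_m$, the function $g_m\mathbf 1_{r>t}$ is $0$ or $g_m$. By Result 1, these terms contribute $O(\rho N)$.

For $t\in I_m$, put $u=\langle x,y\rangle-\cos t$ and $\lambda_0=1/(\rho\delta)$. Let $H_0=\mathbf 1_{(-\infty,0)}*\phi$, where $\widehat\phi\in C_c^\infty$ is even and equals $1$ near $0$. Set $\chi(u)=H_0(2u)-H_0(u)$, which satisfies the hypothesis of Result 1. With $\lambda$ dyadic,
$$\mathbf 1_{r>t}=H_0(\lambda_0u)+\sum_{\lambda_0\le\lambda<\lambda_0/\varepsilon}\chi(\lambda u)+E(\lambda_0u/\varepsilon),$$
where $E=\mathbf 1_{(-\infty,0)}-H_0$ is integrable.

Since $|\nabla u|\lesssim\rho$ on the support of $g_m$, the function $g_mH_0(\lambda_0u)$ is a $\delta$-bump. These terms contribute $O(\rho N)$. Each function $g_mE(\lambda_0u/\varepsilon)$ has $L^1$ norm $O(\varepsilon)$, so the remainders contribute $O(\rho\delta\varepsilon)$.

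For the middle terms, write $a'=a/(\lambda\delta)$ and $b'=b/\lambda$. Then $|a'|\le\rho|a|$ and $|b'|\le\rho^2|b|$. By (10),
$$[g_m\chi(\lambda u)]\lesssim\int\omega(a,b)D(s)\,da\,db,\qquad s=\frac{\cos t+\langle a',z_m\rangle-b'}{|x+a'|}.$$
As $t$ ranges over $I_m$, the variable $s$ ranges over an interval $J_m$ on which
$$\big||x+a'|s+b'-\langle x+a',z_m\rangle\big|\lesssim\rho\delta,\qquad|dt|\lesssim\rho^{-1}(1+|a|)\,|ds|.\tag{12}$$
These intervals have two further properties.

1. On $J_m\cap[-1,1]$ we have $\sqrt{1-s^2}\lesssim\rho(1+|a|+|b|)$. This is trivial if $|a'|\ge\frac12$. Otherwise it follows from (12), because $z_m$ is within $C\rho(1+|a|)$ of one of the points $\pm(x+a')/|x+a'|$.

2. If $|a'|\le\rho/8$, the $J_m$ have bounded overlap. When $\delta\gtrsim\rho$ there are only boundedly many. Otherwise the $z_m$ lie on the two arcs of $\Gamma$ where $\sin r\ge\rho/4$. On each arc, $\langle x+a',\cdot\rangle$ is monotone with slope at least $\rho/8$ in absolute value, and (12) gives the claim.

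If $|a'|>\rho/8$, that is, $|a|>\lambda/(8\lambda_0)$, the overlap is still $O(\rho/\delta)$. Using (9), we conclude that
$$\begin{aligned}\delta\sum_m\int_{I_m}[g_m\chi(\lambda u)]\,dt&\lesssim\delta N\int\omega\,(1+|a|+|b|)^2\Big(1+\frac\rho\delta\mathbf 1_{|a|>\lambda/(8\lambda_0)}\Big)da\,db\\&\lesssim N\Big(\delta+\rho\frac{\lambda_0}\lambda\Big).\end{aligned}$$
Summing over $\lambda$ proves (11).

**Result 3 (Decomposition of the softmax).** Write $y=\langle x,y\rangle x+w_1y_j+w'$ with $w'\perp x,y_j$. Then
$$\beta_j=B(w_1,|w'|),\qquad B(a,b)=|a+ib|\arg(a+ib).$$
The function $B$ is homogeneous of degree one and smooth on the closed upper half-plane minus the origin.

Choose a smooth $\vartheta\ge\frac12$ with $\vartheta(v)=|v|$ for $|v|\ge1$, and put $\beta_j^\delta=B(w_1,\delta\vartheta(w'/\delta))$. Then
$$|\beta_j^\delta-\beta_j|\lesssim\delta,\qquad|\nabla^p\beta_j^\delta|\le C_p\delta^{1-p}\quad(p\ge1).$$
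Moreover, $\beta_j^\delta=\beta_j$ outside the $C\delta$-neighborhood of the great circle through $x$ and $y_j$.

Let $\alpha^\delta=\operatorname{softmax}(\zeta\beta^\delta)$. In the formula
$$k\alpha_i^\delta=\frac{e^{\zeta\beta_i^\delta}}{k^{-1}\sum_je^{\zeta\beta_j^\delta}},$$
the denominator is an average and is bounded below independently of $k$. Thus $k\alpha_i^\delta$ is bounded and satisfies the same derivative estimates, uniformly in $k$.

Take a smooth dyadic partition of unity $\phi_\rho$ in the variable $\sin r$, with $\phi_\rho$ supported in $\{\rho/2\le\sin r\le2\rho\}$. Since $|k\alpha_i-1|\lesssim\sin r$,
$$\alpha_i=\frac1k+\sum_{\varepsilon\le\rho\le1}\phi_\rho\Big(\alpha_i^\rho-\frac1k+\sum_{\varepsilon\le\delta<\rho}(\alpha_i^\delta-\alpha_i^{2\delta})\Big)+O\Big(\frac\varepsilon k\Big).$$
The function $\phi_\rho(k\alpha_i^\rho-1)$ is a $(\rho,\rho)$-strip. Also,
$$\alpha_i^\delta-\alpha_i^{2\delta}=\zeta\sum_j(\beta_j^\delta-\beta_j^{2\delta})\int_0^1(\tilde\alpha_i\mathbf 1_{i=j}-\tilde\alpha_i\tilde\alpha_j)\,d\tau,$$
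where $\tilde\alpha=\operatorname{softmax}\big(\zeta(\tau\beta^\delta+(1-\tau)\beta^{2\delta})\big)$. After multiplication by $\phi_\rho$, the $j$-th term is a $(\rho,\delta)$-strip times $k^{-1}\mathbf 1_{i=j}+k^{-2}$. These weights sum to $2$ over all $i,j$. Therefore (11) gives
$$\mathrm{STSW}_{k,\zeta}\lesssim N+\varepsilon+\sum_{\varepsilon\le\delta\le\rho\le1}\Big(N\rho+N\delta\log\frac1\varepsilon+\rho\delta\varepsilon\Big)\lesssim N\log\frac1\varepsilon+\varepsilon.$$
If $N=0$, let $\varepsilon\to0$. Otherwise, since $N\le\pi$, choose a dyadic $\varepsilon\in(N/16,N/8]$. ∎
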